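# THE SIZE OF THE EFFICIENT SET IN LINEARLY PERTURBED VECTOR AND CONE-D.C. PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

A continuous map into $\mathbb R^p$ is minimized with respect to a closed pointed convex cone with nonempty interior. The feasible set is any compact subset of $\mathbb R^n$, or any compact subset of a Hilbert space on which Gaussian white noise is continuous. We prove that after a Gaussian linear perturbation the weakly efficient set almost surely has upper box dimension at most $2(p-1)$, with an explicit estimate in which the number of variables does not occur. Among bounds independent of $n$, this one is best possible. For unconstrained cone-d.c. programs on $\mathbb R^n$ the Hausdorff dimension is at most $p-1$. We also show that a binary program with $n$ variables and $p$ independent standard Gaussian linear objectives has, in expectation and up to logarithmic factors, $n^{2(p-1)}$ efficient solutions.

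**Keywords** Efficient set, ε-subgradient, Cone-d.c. function, Linear perturbation, Wills functional, Smoothed analysis.

**2020 MR Subject Classification** 90C29, 90C26, 60G15, 28A78.

## §1. Introduction

Yin and Li [1] extended ε-subgradients, optimality conditions and Toland's duality to differences of cone-convex functions. Their conditions test one point at a time. A vector program usually has a continuum of solutions, so one also wants to know how large the set of solutions is, and how many points are needed to represent it.

Without a perturbation, every feasible point may be a solution. With one objective, a Gaussian linear perturbation almost surely leaves a single minimizer, with no smoothness or convexity assumed [2]. With $p$ objectives there are two separate theories.

- The first, begun by Smale [3], shows that the Pareto set of a generic smooth map is stratified and has dimension at most $p-1$; see [4,5], and [6] for linear perturbations.
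- The second concerns linear objectives on subsets of $\{0,1\}^n$ with the componentwise order. Here the expected number of efficient solutions is $O(n^{2(p-1)})$ [7,8,9]. For $p\ge3$, the best lower bound known to us has order $n^{p-1}$ [10].

Neither theory covers nonsmooth programs in continuous variables, such as those of [1]. This paper gives one estimate for all continuous objectives and all ordering cones. It applies to discrete, continuous and infinite-dimensional feasible sets. Up to a logarithm, $r^{-2(p-1)}$ points represent the perturbed efficient set within distance $r$, and the feasible set enters only through its Gaussian width. The exponent $2(p-1)$ cannot be lowered, even for $C^1$ objectives. Cone-d.c. structure halves it and restores Smale's value.

Section 2 proves the main tool, a dimension-free inequality for the set of points at which a Gaussian linear form is an ε-subgradient. Section 3 applies it to general vector programs, and Section 4 treats cone-d.c. programs. Section 5 gives three lower bounds, the last of which closes the gap between the exponents $p-1$ and $2(p-1)$ for binary programs.

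## §2. Gaussian Linear Forms as ε-Subgradients

Let $H$ be a separable real Hilbert space. Let $G$ be white noise on $H$, that is, the centered Gaussian process with $\mathbb E\,G(x)G(y)=\langle x,y\rangle$. If $H=\mathbb R^n$, then $G(x)=\langle\xi,x\rangle$ for a standard Gaussian vector $\xi$.

**Definition 2.1.** *A compact set $K\subset H$ with at least two points is admissible if $G$ has a version with continuous paths on $K$. Its Gaussian width is*
$$w=\mathbb E\max_{x\in K}G(x)\in(0,\infty).$$

The continuity condition is automatic in $\mathbb R^n$. In $L^2(0,1)$ it holds, for example, for the unit ball of the Sobolev space $H^1(0,1)$. We fix an admissible $K$ and a continuous version of $G$. The random subsets of $K$ used below are compact and depend upper semicontinuously on the path of $G$, so the quantities attached to them are measurable.

Let $N_r(A)$ be the largest number of points of $A$ with mutual distances at least $r$. The upper box dimension is
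$$\overline{\dim}_B A=\limsup_{r\to0}\frac{\log N_r(A)}{\log(1/r)}.$$
It is at least the Hausdorff dimension.

**Definition 2.2.** *Let $G'$ be an independent copy of $G$, and let $\mathbb E'$ denote expectation over $G'$. For closed $A\subset K$ and $\delta>0$, put*
$$W_\delta(A)=\mathbb E'\sup_{x\in A}\exp\Big(\frac{G'(x)}{\delta}-\frac{|x|^2}{2\delta^2}\Big),\qquad W_\delta(\emptyset)=0.$$

This is the Gaussian form of the Wills functional [12]. It is monotone and subadditive in $A$. Its relation to metric entropy is studied by Mourtada [13]. We quote one inequality, due to McMullen [11] and stated in Gaussian form by Vitale [12].

**Lemma 2.1.** *For every nonempty compact $C\subset\mathbb R^n$,*
$$\mathbb E\max_{x\in C}\exp\big(\langle\xi,x\rangle-\tfrac12|x|^2\big)\le\exp\Big(\mathbb E\max_{x\in C}\langle\xi,x\rangle\Big).$$

The next lemma converts bounds on $W_\delta$ into bounds on $N_r$.

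**Lemma 2.2.** *Let $A\subset K$ be a random closed set, $m\ge1$ an integer, and $\delta=r/\sqrt{8\log 2m}$. Then*
$$\mathbb P\{N_r(A)\ge m\}\le\frac2m\,\mathbb E\,W_\delta(A).$$
*If $\mathbb E\,W_\delta(A)=O(\delta^{-s})$ as $\delta\to0$, then $\overline{\dim}_BA\le s$ almost surely.*

**Proof.** Fix $A$, and suppose that $x_1,\dots,x_m\in A$ have mutual distances at least $r$. Put $L_i=G'(x_i)/\delta-|x_i|^2/(2\delta^2)$. Under the probability with density $\exp L_i$, the variable $L_i-L_j$ is Gaussian with mean $|x_i-x_j|^2/(2\delta^2)$ and variance $|x_i-x_j|^2/\delta^2$. For $j\ne i$, it is therefore nonpositive with probability at most $\exp(-r^2/(8\delta^2))=1/(2m)$. Hence
$$W_\delta(A)\ge\sum_i\mathbb E'\big[\exp L_i\,;\ L_i>L_j\text{ for all }j\ne i\big]\ge m/2.$$
Markov's inequality gives the first assertion. For the second, take $r=2^{-j}$ and $m=\lceil2^{js'}\rceil$ with $s'>s$, and apply the Borel–Cantelli lemma. ∎

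**Definition 2.3.** *For continuous $\psi:K\to\mathbb R$ and $\varepsilon,\kappa\ge0$, let $A_{\varepsilon,\kappa}(\psi)$ be the set of $x\in K$ such that*
$$\psi(x)-G(x)\le\psi(y)-G(y)+\varepsilon+\kappa|x-y|^2,\qquad\forall y\in K.\tag{2.1}$$

Thus $G$ is an ε-subgradient of $\psi+\kappa|\cdot-x|^2$ at $x$. No convexity is assumed. For $\kappa=0$ we obtain the ε-minimizers of $\psi-G$.

**Theorem 2.1.** *If $\eta>0$ and $\eta\ge4\kappa$, then for every $\delta>0$,*
$$\mathbb E\,W_\delta\big(A_{\varepsilon,\kappa}(\psi)\big)\le\exp\Big(\frac{\varepsilon}{\eta\delta^2}+\eta w\Big).$$

**Proof.** By enlarging $\kappa$, we may assume $\kappa=\eta/4$. Write $A=A_{\varepsilon,\kappa}(\psi)$.

i) Suppose that $K$ is finite. We may then take $H=\mathbb R^n$, $G=\langle\xi,\cdot\rangle$ and $G'=\langle\xi',\cdot\rangle$. For $z\in\mathbb R^n$, maximize the concave function
$$\sum_y\pi(y)\big(\langle z,y\rangle-\psi(y)-\kappa|y|^2\big)-\kappa\Big|\sum_y\pi(y)y\Big|^2$$
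over probability vectors $\pi$ on $K$. By strict concavity in the barycenter, all maximizers have the same barycenter $b=b(z)\in\operatorname{conv}K$. It depends continuously on $z$.

At a maximizer, the derivative toward the point mass at any $x\in K$ is nonpositive:
$$\langle z,x-b\rangle-\psi(x)-\kappa|x|^2+\sum_y\pi(y)\big(\psi(y)+\kappa|y|^2\big)-2\kappa\langle b,x-b\rangle\le0.$$
If $x\in A$, averaging (2.1) with the weights $\pi(y)$ gives
$$\psi(x)-\langle\xi,x-b\rangle-\kappa|x|^2+2\kappa\langle x,b\rangle-\sum_y\pi(y)\big(\psi(y)+\kappa|y|^2\big)\le\varepsilon.$$
When these inequalities are added, $\psi$ cancels:
$$\langle z-\xi,x\rangle-\frac\eta2|x|^2\le\langle z-\xi,b\rangle-\frac\eta2|b|^2+\varepsilon.$$
Choose $z=\xi+\eta\delta\xi'$ and divide by $\eta\delta^2$. We obtain
$$\sup_{x\in A}\Big(\frac{\langle\xi',x\rangle}{\delta}-\frac{|x|^2}{2\delta^2}\Big)\le\frac{\langle\xi',b\rangle}{\delta}-\frac{|b|^2}{2\delta^2}+\frac{\varepsilon}{\eta\delta^2}.\tag{2.2}$$

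Put $\zeta=z/\sqrt{1+\eta^2\delta^2}$ and $\rho=\eta\delta/\sqrt{1+\eta^2\delta^2}$. Then $\xi'=\rho\zeta+\sqrt{1-\rho^2}\,\zeta'$, where $\zeta,\zeta'$ are independent standard Gaussian vectors. The point $b$ depends on $\zeta$ alone. Integrating over $\zeta'$ gives
$$\mathbb E\exp\Big(\frac{\langle\xi',b\rangle}{\delta}-\frac{|b|^2}{2\delta^2}\Big)=\mathbb E\exp\Big(\frac{\rho\langle\zeta,b\rangle}{\delta}-\frac{\rho^2|b|^2}{2\delta^2}\Big).$$
By Lemma 2.1 with $C=(\rho/\delta)\operatorname{conv}K$, the right side is at most $\exp(\rho w/\delta)\le\exp(\eta w)$. Together with (2.2), this proves the finite case.

ii) In general, take increasing finite sets $K_j\subset K$ with dense union. Their widths are at most $w$. Fix $\varepsilon'>\varepsilon$, and define $A_j$ by (2.1) with $K_j,\varepsilon'$ in place of $K,\varepsilon$.

If $x\in A$ and $x_j\in K_j$ tends to $x$, then $x_j\in A_j$ for large $j$, by continuity. Since $G'$ is also continuous, Fatou's lemma gives $\mathbb E\,W_\delta(A)\le\liminf_j\mathbb E\,W_\delta(A_j)$. Apply i) and let $\varepsilon'\downarrow\varepsilon$. ∎

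On a discrete set the points can be counted directly.

**Theorem 2.2.** *If distinct points of $K$ are at distance at least $r$, then*
$$\mathbb E\,\#A_{\varepsilon,0}(\psi)\le\exp(2\varepsilon w/r^2).$$

**Proof.** The set $K$ is finite, so we may take $H=\mathbb R^n$. Let $\eta>2\varepsilon/r^2$. Let $V_x$ be the set of $z$ for which $x$ is the unique maximizer of $\langle z,y\rangle-\psi(y)-\eta|y|^2/2$ on $K$. These sets are disjoint.

If $x\in A_{\varepsilon,0}(\psi)$, then $\xi+\eta x\in V_x$, because the value at $x$ exceeds that at any $y\ne x$ by at least $\eta|x-y|^2/2-\varepsilon>0$. By translation of the Gaussian measure and Lemma 2.1,
$$\mathbb E\,\#A_{\varepsilon,0}(\psi)\le\sum_x\mathbb E\Big[\exp\big(\eta\langle\xi,x\rangle-\tfrac12\eta^2|x|^2\big);\ \xi\in V_x\Big]\le\exp(\eta w).$$
Let $\eta\downarrow2\varepsilon/r^2$. ∎

Both proofs adapt Minty's parametrization $(\xi,x)\mapsto\xi+\eta x$ of a monotone graph [14].

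## §3. Size of the Efficient Set in Vector Programming

From now on $p\ge2$, $d=p-1$, and $D\subset\mathbb R^p$ is a closed pointed convex cone with nonempty interior. Its positive polar cone is $D^\circ$. The order completeness assumed in [1] is not needed.

A feasible point $x$ is *efficient* for an objective $F$ if no feasible $y$ has $F(x)-F(y)\in D\setminus\{0\}$. It is *weakly efficient* if no feasible $y$ has $F(x)-F(y)\in\operatorname{int}D$.

Fix a unit vector $e\in\operatorname{int}D$. We use the scalarizing functional of Gerth and Weidner [15] and the associated seminorm,
$$\varphi(a)=\min\{t: te-a\in D\},\qquad\|a\|_e=\varphi(a)+\varphi(-a).$$
The function $\varphi$ is sublinear, satisfies $\varphi(a+te)=\varphi(a)+t$, and is negative exactly on $-\operatorname{int}D$. The seminorm $\|\cdot\|_e$ is a norm on the $d$-dimensional space $\mathbb R^p/\mathbb Re$.

Let $F:K\to\mathbb R^p$ be continuous and let $\sigma>0$. We consider
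$$(\mathrm P_1):\quad D\text{-}\min_{x\in K}\ F(x)-\sigma G(x)e,$$
$$(\mathrm P_2):\quad D\text{-}\min_{x\in K}\ F(x)-\sigma\big(G_1(x),\dots,G_p(x)\big),$$
where the $G_i$ are independent copies of $G$. The first program uses a single random linear form. The second perturbs the objectives independently. Put
$$R=\max_{x,y\in K}\|F(x)-F(y)\|_e.$$

**Theorem 3.1 (Size of the Weakly Efficient Set).** *The weakly efficient set $E$ of $(\mathrm P_1)$ almost surely satisfies*
$$\overline{\dim}_BE\le2(p-1).$$
*More precisely, for all $\delta,r>0$ and all integers $m\ge1$,*
$$\mathbb E\,W_\delta(E)\le3\Big(1+\frac{8Rw}{\sigma\delta^2}\Big)^{p-1},\tag{3.1}$$
$$\mathbb P\{N_r(E)\ge m\}\le\frac6m\Big(1+\frac{64Rw\log2m}{\sigma r^2}\Big)^{p-1}.\tag{3.2}$$
*If distinct points of $K$ are at distance at least $r$, then also*
$$\mathbb E\,\#E\le3\Big(1+\frac{4Rw}{\sigma r^2}\Big)^{p-1}.\tag{3.3}$$

**Proof.** Let $\varepsilon>0$. By comparison of volumes in $\mathbb R^p/\mathbb Re$, the set $F(K)$ has a $\sigma\varepsilon$-net $S$ for $\|\cdot\|_e$ with
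$$\#S\le\big(1+2R/(\sigma\varepsilon)\big)^d.$$
This net does not depend on $G$. For $s\in S$ put $\psi_s(y)=\varphi(F(y)-s)/\sigma$.

Let $x\in E$, and choose $s\in S$ with $\|F(x)-s\|_e\le\sigma\varepsilon$. Weak efficiency gives, for every $y\in K$,
$$\begin{aligned}\sigma\big(G(y)-G(x)\big)&\le\varphi\big(F(y)-F(x)\big)\\&\le\varphi(F(y)-s)+\varphi(s-F(x))\\&\le\sigma\big(\psi_s(y)-\psi_s(x)+\varepsilon\big).\end{aligned}$$
Therefore
$$E\subset\bigcup_{s\in S}A_{\varepsilon,0}(\psi_s).\tag{3.4}$$

Take $\varepsilon=\delta^2/(4w)$ and $\eta=1/(2w)$. By Theorem 2.1, each set in this union has expected $W_\delta$ at most $\exp(1)<3$. This proves (3.1). Lemma 2.2 then gives (3.2) and the dimension bound. For (3.3), take $\varepsilon=r^2/(2w)$ in (3.4) and use Theorem 2.2. ∎

**Corollary 3.1.** *All conclusions of Theorem 3.1 hold for $(\mathrm P_2)$, with $R$ replaced by $R+C\sigma w$, where $C$ depends only on $D$ and $e$.*

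**Proof.** Write $(G_1,\dots,G_p)=Ge+G^\perp$, with $G^\perp$ taking values in $e^\perp$. Then $G$ is white noise independent of $G^\perp$. Condition on $G^\perp$ and apply Theorem 3.1 to $F-\sigma G^\perp$. Its oscillation is at most $R+\sigma R'$, where
$$R'=\max_{x,y\in K}\|G^\perp(x)-G^\perp(y)\|_e.$$
We have $\mathbb ER'\le Cw$. The moments of a Gaussian seminorm are comparable, so $(\mathbb E(R')^d)^{1/d}\le Cw$ after $C$ is enlarged. Minkowski's inequality gives (3.1) and (3.3) in the stated form, and Lemma 2.2 gives the rest. ∎

For $v\in\mathbb R^n$ and $T\in\mathbb R^{n\times p}$, write
$$F_v(x)=F(x)-\langle v,x\rangle e,\qquad F_T(x)=F(x)-T^\top x.$$

**Corollary 3.2.** *Let $F$ be continuous on a closed feasible set in $\mathbb R^n$. For Lebesgue almost every $v$, the local weakly efficient solutions of $F_v$ form a set of Hausdorff dimension at most $2(p-1)$. The same holds for $F_T$ and almost every $T$.*

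**Proof.** Each such solution is weakly efficient on the intersection of the feasible set with a closed ball of rational center and radius. Apply the preceding results to these countably many compact sets. Gaussian and Lebesgue measure have the same null sets. ∎

**Example.** Let $K\subset\{0,1,\dots,k\}^n$ and $\sigma\le1$, and let the components of $F$ be arbitrary functions bounded by $nk$ in absolute value. Then $w\le nk$. For either perturbation, the expected number of weakly efficient solutions is at most
$$C\,(n^2k^2/\sigma)^{p-1},\qquad C=C(D,e).$$

For $k=1$, this is the order obtained by Brunsch and Röglin [9] for the componentwise order and linear perturbed objectives. They allow more general densities and one arbitrary unperturbed objective, so neither result contains the other. Partitioning the objective space into small cells is also a step in [8,9].

## §4. Size of the Efficient Set in Cone-D.C. Programming

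A map $f$ is *$D$-convex* if $\langle\lambda,f\rangle$ is convex for every $\lambda\in D^\circ$. A *$D$-d.c. map* is a difference $F=f-g$ of two $D$-convex maps. Put
$$\Lambda=\{\lambda\in D^\circ:\langle\lambda,e\rangle=1\}.$$

If $g$ has a Lipschitz derivative, then $F+\frac L2|\cdot|^2e$ is $D$-convex for some $L\ge0$, even when $f$ is nonsmooth. For this class, the quadratic term in Theorem 2.1 halves the exponent.

**Theorem 4.1 (Dimension-Free Bound).** *Let $K$ be admissible and convex, and let $F$ be continuous. Suppose that $F+\frac L2|\cdot|^2e$ is $D$-convex and that $\|F(x)-F(y)\|_e\le M|x-y|$ on $K$, where $L\ge0$ and $M>0$. Then almost surely all local weakly efficient solutions of $(\mathrm P_1)$ lie in a random compact set $Z$ satisfying*
$$\mathbb E\,W_\delta(Z)\le3\exp\Big(\frac{2Lw}{\sigma}\Big)\Big(1+\frac{8Mw}{\sigma\delta}\Big)^{p-1},\qquad\forall\delta>0.$$
*In particular, $\overline{\dim}_BZ\le p-1$ almost surely.*

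**Proof.** i) Let $Z$ consist of those $x\in K$ for which some $\lambda\in\Lambda$ satisfies
$$\langle\lambda,F(x)\rangle-\sigma G(x)\le\langle\lambda,F(y)\rangle-\sigma G(y)+\tfrac L2|x-y|^2,\qquad\forall y\in K.\tag{4.1}$$

Almost surely $G$ is affine on $K$, by continuity and linearity on a countable dense family of convex combinations. Let $x$ be locally weakly efficient. The map
$$\Phi=F-\sigma Ge+\tfrac L2|\cdot-x|^2e$$
is $D$-convex, majorizes the objective, and agrees with it at $x$. So $x$ is locally, and hence globally, weakly efficient for $\Phi$. Separating the convex set $\Phi(K)+D-\Phi(x)$ from $-\operatorname{int}D$ gives (4.1). Thus $x\in Z$.

ii) For $\lambda,\lambda'\in\Lambda$ we have $\langle\lambda-\lambda',a\rangle\le\|a\|_e$. So $\Lambda$ has diameter at most $1$ in the dual norm. It therefore has a net of radius $\sigma\delta/(4Mw)$ with at most $(1+8Mw/(\sigma\delta))^d$ points.

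Replace $\lambda$ in (4.1) by a nearest net point $\lambda'$ and divide by $\sigma$. The resulting error is at most
$$\frac{\delta|x-y|}{4w}\le\frac{\delta^2+|x-y|^2}{8w}.$$
Hence $Z$ is covered by the sets $A_{\varepsilon,\kappa}(\langle\lambda',F\rangle/\sigma)$ with
$$\varepsilon=\frac{\delta^2}{8w},\qquad\kappa=\frac L{2\sigma}+\frac1{8w}.$$
By Theorem 2.1 with $\eta=4\kappa$, each has expected $W_\delta$ at most $\exp(3/4+2Lw/\sigma)$. Sum over the net and apply Lemma 2.2. ∎

In finite dimensions both $f$ and $g$ may be nonsmooth. This case is a short consequence of a theorem of Fu, Pokorný and Rataj, which we quote in the following form ([16, Theorem 3.1], applied to $\max\{u(z)-t,0\}$).

**Lemma 4.1.** *If $u:\mathbb R^k\to\mathbb R$ is locally a difference of convex functions, then every bounded part of the graph of its Clarke subdifferential can be covered by $O(\delta^{-k})$ balls of radius $\delta$, as $\delta\to0$.*

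Call $x$ *stationary* for a $D$-d.c. map $F$ on $\mathbb R^n$ if $F'(x;y)\notin-\operatorname{int}D$ for every $y$. This is the first-order necessary condition for local weak efficiency in [1, §3].

**Theorem 4.2 (Size of the Stationary Set).** *Let $F:\mathbb R^n\to\mathbb R^p$ be $D$-d.c. For almost every $v$, the stationary set of $F_v$ has locally finite $(p-1)$-dimensional Hausdorff measure. The same holds for $F_T$ and almost every $T$.*

**Proof.** The coordinates of $F$ are d.c., because $D^\circ$ spans $\mathbb R^p$. By Hartman's composition theorem [17], $u(x,s)=\varphi(F(x)-s)$ is locally d.c. on $\mathbb R^n\times e^\perp$.

Let $x$ be stationary for $F_v$, and let $s$ be the orthogonal projection of $F(x)$ onto $e^\perp$. Then
$$u'\big((x,s);(y,0)\big)=\varphi\big(F'(x;y)\big)\ge\langle v,y\rangle,\qquad\forall y\in\mathbb R^n.$$
The Clarke directional derivative is at least the left side. By the Hahn–Banach theorem, $(v,\mu)$ is a Clarke subgradient of $u$ at $(x,s)$ for some $\mu$.

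Restrict $x$ and $v$ to a ball $B$. Then $s$ and $\mu$ are bounded. By Lemma 4.1, the stationary pairs $(x,v)$ can be covered by $O(\delta^{-n-d})$ balls of radius $\delta$. Each ball meets the slices at a set of $v$ of measure $O(\delta^n)$. If $S_v$ is the stationary set of $F_v$, it follows that
$$\int_BN_{3\delta}(S_v\cap B)\,dv=O(\delta^{-d}).$$
By Fatou's lemma, $\liminf\delta^dN_{3\delta}(S_v\cap B)<\infty$ along $\delta=2^{-j}$ for almost every $v\in B$. This implies finite $d$-dimensional Hausdorff measure. Let $B$ increase to $\mathbb R^n$.

Stationarity is a Borel condition on $(T,x)$, so the packing numbers of the stationary sets are Lebesgue measurable in $T$, and likewise in $v$. Write $T=T_0+ve^\top$ with $T_0e=0$. The preceding argument for $F_{T_0}$ and Fubini's theorem give the second assertion. ∎

The value $p-1$ is attained. For $F(x)=\frac12|x|^2e$ on $\mathbb R^n$, the weakly efficient set of $F_T$ is $T\Lambda$. It has dimension $p-1$ for almost every $T$ when $n\ge p-1$.

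## §5. Sharpness of the Exponent 2(p−1)

The results of this section hold for every cone $D$ as above. The first shows that Theorem 3.1 is sharp even for Hausdorff dimension, and that $C^1$ cannot replace $D$-d.c. in Theorem 4.2. It uses the energy method for Gaussian series; see [18].

**Theorem 5.1.** *There is a $C^1$ map $F:\mathbb R^{3(p-1)}\to\mathbb R^p$ such that, for almost every $v$, the efficient set of $F_v$ has Hausdorff dimension exactly $2(p-1)$.*

**Proof.** i) For $s\in\mathbb R^d$ and $t\in\mathbb R^{2d}$, put
$$X(s,t)=\sum_{l=1}^{2d}\sum_{k=1}^d\sum_{j\ge1}j^{-2}4^{-j}\operatorname{Re}\Big(\xi_{jkl}\exp\big(\mathrm i(4^js_k+2^jt_l)\big)\Big),$$
where the real and imaginary parts of the $\xi_{jkl}$ are independent standard Gaussian variables. Almost surely $\sum j^{-2}|\xi_{jkl}|<\infty$. Then $X$ is $C^1$, and $\nabla_sX$ and $\nabla_t^2X$ are bounded and continuous.

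Fix $t$ and a cube $Q\subset\mathbb R^d$ of side at most $1/4$. For distinct $s,s'\in Q$, the $2d$ coordinates of $\nabla_tX(s,t)-\nabla_tX(s',t)$ are independent centered Gaussian variables with variance
$$\sum_{j,k}j^{-4}4^{-j}\big|\exp\big(\mathrm i4^j(s_k-s_k')\big)-1\big|^2.$$
Choose $j$ with $1/4<4^j\max_k|s_k-s'_k|\le1$. The corresponding terms show that this variance is at least $c_\theta|s-s'|^{1+\theta}$ for every $\theta>0$. Consequently, for $0<\alpha<2d$,
$$\mathbb E\int_Q\int_Q|\nabla_tX(s,t)-\nabla_tX(s',t)|^{-\alpha}\,ds\,ds'<\infty.$$
By Fubini's theorem and Frostman's energy criterion, we can fix a realization of $X$ with the following property. For almost every $t$, the image $\nabla_tX(Q,t)$ of every such cube with rational vertices has Hausdorff dimension $2d$.

ii) Choose $\lambda_0\in\operatorname{int}D^\circ$ and identify $\mathbb R^d$ with $\lambda_0^\perp$. This subspace meets $-D$ only at $0$. Hence $\varphi(s)\ge3b|s|$ on it, for some $b>0$.

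Choose $c>0$ so small that $h(s,t)=\frac12|t|^2+cX(s,t)$ is strongly convex in $t$ and $b$-Lipschitz in $s$. Define
$$u(s,y)=\max_t\big(\langle t,y\rangle-h(s,t)\big),\qquad F(s,y)=s+\big(\tfrac12|s|^2+u(s,y)\big)e.$$
The maximizer is unique and depends continuously on $(s,y)$, so $u$ and $F$ are $C^1$.

Let $v=(v',t)$. We have $u(s,y)-\langle t,y\rangle\ge-h(s,t)$, with equality at $y=\nabla_th(s,t)$. Take $x=(s,\nabla_th(s,t))$ with $|s-v'|\le b$. For any $x'=(s',y')$ it follows that
$$F_v(x')-F_v(x)=s'-s+ae\quad\text{with}\quad a\ge-2b|s'-s|.$$
The value of $\varphi$ at this vector is at least $b|s'-s|$. If the vector lies in $-D$, then $s'=s$, and therefore $a=0$. So $x$ is efficient.

The projection of the efficient set to the $y$-coordinates thus contains $t+c\nabla_tX(Q,t)$ for a small rational cube $Q$ near $v'$. Part i) gives the lower bound, and Corollary 3.2 gives the upper bound. ∎

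Independent perturbations of the objectives do not improve the dimension-free bound on box dimension.

**Theorem 5.2.** *Let $n>d=p-1$ and $F(x)=\frac12|x|^2e$. There are a compact set $K\subset\mathbb R^n$ and a nonempty open set $U\subset\mathbb R^{n\times p}$ such that, for almost every $T\in U$, the efficient set of $F_T$ on $K$ has upper box dimension at least $2dn/(n+d)$.*

**Proof.** Put $\delta_j=2^{-j^2}$. Let $K$ be the intersection of the ball $\{|x|\le2\}$ with
$$\{x_1=0\}\cup\bigcup_{j\ge1}\{x\in\delta_j\mathbb Z^n:2^{-j}\le x_1<2^{1-j}\}.$$
Fix a closed $d$-dimensional ball $\Lambda_1\subset\Lambda\cap\operatorname{int}D^\circ$. Let $U$ consist of the matrices $T$ such that

- $T$ is injective on $e^\perp$;
- $|T\lambda|<1$ on $\Lambda_1$;
- $(T\lambda)_1$ takes both signs on $\Lambda_1$.

Put $V=T(e^\perp)$, and let $P$ be the orthogonal projection onto $V$. Fix $a>d/(n-d)$. The constants below may depend on $T$ and $a$, but not on $j$.

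i) A uniformly random $d$-dimensional subspace passes within distance $\theta$ of a given unit vector with probability $O(\theta^{n-d})$. Since $(1+a)(n-d)>n$, the Borel–Cantelli lemma gives, for almost every $T$,
$$\operatorname{dist}(k,V)\ge c|k|^{-a},\qquad\forall k\in\mathbb Z^n\setminus\{0\}.$$

Khinchin's flatness theorem [19] provides a number $\omega_n$ such that a convex body in $\mathbb R^n$ contains an integer point whenever every nonzero integer linear form varies on it by more than $\omega_n$. For $0<r<1$ and $C_1\ge1$, consider the symmetric body
$$\{z:|Pz|\le r,\ |z-Pz|\le C_1r^{-a}\}.$$
Its support function at $k\in\mathbb Z^n\setminus\{0\}$ is at least $\max\{r|k|,\ cC_1(r|k|)^{-a}\}$. This exceeds $\omega_n$ when $C_1$ is large. So every translate of the body contains an integer point.

Take $r=\delta_j^{1/(1+2a)}$ and $\gamma=\delta_jr$. For each $z\in\mathbb R^n$ we obtain $x\in\delta_j\mathbb Z^n$ with
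$$|P(x-z)|\le\gamma,\qquad|x-z|^2\le C\gamma.\tag{5.1}$$

ii) Let $j$ be large. Consider those $\lambda\in\Lambda_1$ for which $z=T\lambda$ has its first coordinate in the middle third of $[2^{-j},2^{1-j}]$. They form a set of $d$-dimensional measure at least $c2^{-j}$. For each of them, the point $x$ in (5.1) belongs to $K$, because $\sqrt\gamma=o(2^{-j})$.

With $y=T^\top(x-z)$ we have
$$F_T(x)-F_T(z)=\tfrac12|x-z|^2e+\big(\langle\lambda,y\rangle e-y\big).$$
The last term depends only on $y$ modulo $\mathbb Re$, so its norm is at most $C|P(x-z)|$. Thus $|F_T(x)-F_T(z)|\le C\gamma$.

By compactness there is an efficient $x^*\in K$ with $F_T(x)-F_T(x^*)\in D$. The function $\langle\lambda,F_T\rangle$ equals $\frac12|\cdot-z|^2$ plus a constant. Hence $|x^*-z|\le|x-z|$, which forces $x^*\in\delta_j\mathbb Z^n$. It also follows that $\langle\lambda,F_T(x)-F_T(x^*)\rangle\le C\gamma$. Since $\Lambda_1$ is a compact subset of $\operatorname{int}D^\circ$, we get
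$$|F_T(x^*)-F_T(T\lambda)|\le C\gamma.\tag{5.2}$$

iii) The identity
$$\big\langle\lambda-\lambda',F_T(T\lambda)-F_T(T\lambda')\big\rangle=-|T(\lambda-\lambda')|^2$$
gives $|F_T(T\lambda)-F_T(T\lambda')|\ge c|\lambda-\lambda'|$. By (5.2), multipliers at mutual distances at least $C_2\gamma$ yield distinct points $x^*$, if $C_2$ is large. So there are at least $c2^{-j}\gamma^{-d}$ efficient points in $\delta_j\mathbb Z^n$.

The upper box dimension is therefore at least $d(2+2a)/(1+2a)$. Let $a$ decrease to $d/(n-d)$ along a sequence. ∎

The last result concerns the simplest random binary program. The device of changing logarithmically many variables of small reduced cost is taken from the study of integrality gaps; see Dyer and Frieze [20].

**Theorem 5.3.** *Let $T_1,\dots,T_n$ be independent standard Gaussian vectors in $\mathbb R^p$. Let $N$ be the number of efficient solutions of $Y(x)=\sum_ix_iT_i$ on $\{-1,1\}^n$. There are $c,C>0$, depending only on $D$, such that for all large $n$,*
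$$\mathbb P\Big\{N\ge c\Big(\frac{n^2}{\log^3n}\Big)^{p-1}\Big\}\ge\frac1{16},\qquad\mathbb EN\le Cn^{2(p-1)}.$$

**Proof.** The upper bound follows from Corollary 3.1. For the lower bound, fix a closed cap $\Omega\subset\operatorname{int}D^\circ$ of the unit sphere. Choose $c_0\in(0,1]$ with $\langle\lambda,y\rangle\ge c_0|y|$ for $\lambda\in\Omega$ and $y\in D$. Put
$$m=\lceil d\log_2n\rceil,\qquad\gamma=\frac{8m^2}n,\qquad b=\frac{2\gamma}{c_0},\qquad J=\lfloor b^{-d}/2\rfloor\le2^m.$$
For $\lambda\in\Omega$, let $K_\lambda$ be the set of $\gamma$-minimizers of $\langle\lambda,Y\rangle$. Let $N_\lambda$ be the number of efficient solutions in $K_\lambda$.

i) Fix $\lambda$ and write $T_i=t_i\lambda+\tau_i$ with $\tau_i\perp\lambda$. The $t_i$ are independent of the $\tau_i$. The number of indices with $|t_i|\le4m/n$ is binomial with mean at least $2m$. With probability at least $1/2$ there are at least $m$ such indices. Condition on values of the $t_i$ for which this happens.

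Start from a minimizer of $\langle\lambda,Y\rangle$ and change signs only at $m$ of these indices. This gives $2^m$ points of $K_\lambda$. Select $J$ of them, using only the $t_i$.

For two selected points, the component of $Y(x)-Y(x')$ in $\lambda^\perp$ is a centered Gaussian vector with covariance at least $4I$. So $|Y(x)-Y(x')|\le b$ with probability at most $b^d$. Call a selected point *isolated* if its image is farther than $b$ from the images of all the other selected points. The expected number of isolated points is at least $J/2$.

For each isolated $x$, choose an efficient $x^*$ with $Y(x)-Y(x^*)\in D$. Then $x^*\in K_\lambda$ and $|Y(x)-Y(x^*)|\le\gamma/c_0=b/2$. Distinct isolated points thus give distinct efficient points, and
$$\mathbb E\min\{N_\lambda,J\}\ge J/4.\tag{5.3}$$

ii) Put $\rho=1024m/n$, and let $\lambda,\lambda'\in\Omega$ satisfy $|\lambda-\lambda'|\ge\rho$. The variables
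$$\alpha_i=\tfrac12\langle\lambda+\lambda',T_i\rangle,\qquad\beta_i=\tfrac12\langle\lambda-\lambda',T_i\rangle$$
are independent. Their standard deviations are at most $1$ and at least $\rho/2$, respectively.

If $K_\lambda$ meets $K_{\lambda'}$, comparison of the minima of $\langle\lambda,Y\rangle$, $\langle\lambda',Y\rangle$ and their sum gives
$$2\sum_i(|\beta_i|-|\alpha_i|)_+=\sum_i\big(|\alpha_i+\beta_i|+|\alpha_i-\beta_i|-2|\alpha_i|\big)\le2\gamma.\tag{5.4}$$

The event $\{|\alpha_i|\le\rho/4,\ |\beta_i|\ge\rho/2\}$ has probability at least $\rho/32$. By Chernoff's bound, it occurs for at least $n\rho/64$ indices, except with probability at most $\exp(-n\rho/256)\le n^{-4d}$. The left side of (5.4) is then at least $n\rho^2/128>2\gamma$. Hence $K_\lambda$ and $K_{\lambda'}$ meet with probability at most $n^{-4d}$.

iii) Choose a maximal subset $\Omega_0\subset\Omega$ with mutual distances at least $\rho$. Its cardinality has order $\rho^{-d}$. By ii), for large $n$ the sets $K_\lambda$, $\lambda\in\Omega_0$, are pairwise disjoint on an event $\mathcal A$ of probability at least $7/8$. Put
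$$\Theta=\frac{\mathbf 1_{\mathcal A}}{J\,\#\Omega_0}\sum_{\lambda\in\Omega_0}\min\{N_\lambda,J\}.$$
Then $0\le\Theta\le1$, and $\mathbb E\Theta\ge1/8$ by (5.3). So $\Theta\ge1/16$ with probability at least $1/16$. Finally, $N\ge\Theta J\,\#\Omega_0$, and $J\,\#\Omega_0$ has order $(n^2/\log^3n)^d$. ∎

This also settles the exponent of $n$ in the bounded-density model of [8,9]. Pass affinely to $\{0,1\}^n$, and condition all coefficients to have modulus at most $2\sqrt{\log n}$. This event has probability tending to one. After rescaling, the coefficients are independent, lie in $[-1,1]$, and have densities bounded by $\phi=O(\sqrt{\log n})$. So any general bound $O(n^{a}\phi^{a'})$ on the expected number of efficient solutions must have $a\ge2(p-1)$.

Two questions remain open here. For independent perturbations, Theorem 5.2 proves sharpness only for box dimension, and we have not determined the best bound on Hausdorff dimension. We also have no dimension-free form of Theorem 4.2 when both $f$ and $g$ are nonsmooth.
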